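# Physical Backpropagation Without Linearizing the Echo

Claude

*Autonomous unpublished manuscript*

**Abstract.** A physical system can generate the adjoint field needed for its own training if it is reciprocal and, in the case of nonlinear trajectories, has a time-reversal mirror. Bösch, Gediz, Wanjura and Türeci established this in five theorems, covering second-order, first-order, Schrödinger-type and stationary systems, and general intertwiners. We derive all five, under the same hypotheses, from one short argument. Reciprocity makes the adjoint a variation of the forward motion read backward. The mirror then turns the varied motion into an experiment exactly, so nothing has to be linearized along the mirrored trajectory. An unconjugated pairing lets real and complex systems share one adjoint equation.

## 1 Introduction

A physical device used for computation has to be trained, and the gradient of its cost is determined by an adjoint field. In several settings the device can produce this field itself. Examples are reciprocal linear media [2, 3], relaxing energy-based networks [4] and reversible Hamiltonian systems [5, 6].

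Bösch et al. [1] gave general sufficient conditions for this. Their main result is summarized in their Sec. 3 and stated in their Theorems 5.1, 6.1, 7.1, 8.1 and 9.1. Reciprocity, possibly up to an intertwiner, suffices for linear and for stationary systems. Nonlinear trajectories use a time-reversal mirror as well.

The longest argument in [1] concerns nonlinear trajectories. It constructs the mirrored trajectory, or echo, and differentiates the mirror identity to find the two Wirtinger Jacobians there. It separately transforms the adjoint equation by the mirror and the intertwiner. Finally it linearizes the nudged echo and checks that the two equations agree.

We avoid this matching by applying the mirror last. Differentiation takes place along the original trajectory, where the reciprocity hypothesis is stated. The mirror is then used once, on exact nonlinear solutions.

We also remove the separate treatment of each equation class. With the pairing $2\operatorname{Re}(x^Ty)$, the Schrödinger adjoint of [1] is the mechanical adjoint with zero mass and damping operator $i$. One product rule then replaces the four Lagrange-multiplier derivations in [1, Apps. A, E, F, I].

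**Disclaimer.** The conditions and protocols are due to [1], and our contribution is the proof. We use no result of [1]. The outside inputs to the proof are the inverse function theorem and differentiable dependence for ordinary differential equations. Precedents for our steps are credited in the Literature paragraphs. We do not revisit the applications in [1], such as quantum Equilibrium Propagation.

**Structure.** Section 2 defines the adjoint. Section 3 states and proves the theorem. Section 4 reads off the five theorems of [1]. Appendix A verifies that the adjoint gives the gradient.

## 2 One adjoint equation for all systems

The state space is $\mathbb R^N$ or $\mathbb C^N$, viewed as a real vector space. Operators and derivatives are real-linear. We use the pairing

$$\langle x,y\rangle=x^Ty\quad\text{on }\mathbb R^N,\qquad \langle x,y\rangle=2\operatorname{Re}(x^Ty)\quad\text{on }\mathbb C^N .$$

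It is symmetric and nondegenerate, so it defines transposes and gradients $\nabla$. For a real or complex matrix, this transpose is the ordinary one. In particular $i^T=i$.

At the current parameter values, the forward state solves

$$M\ddot u+D\dot u+F(u,t)=f(t),\qquad 0\le t\le T, \tag{1}$$

with constant $M$ and $D$. The force $F$ and its state derivative $F'$ are continuous on $\Omega\times[0,T]$, where $\Omega$ is open, and $f$ is continuous. Put $J(t)=F'(u(t),t)$. There are three types of system:

- *Second order:* $M$ is invertible.
- *First order:* $M=0$ and $D$ is invertible. Overdamped systems have $D=I$, and Schrödinger systems have $D=i$.
- *Stationary:* $M=D=0$, nothing depends on time, and $J$ is invertible.

Terms with a zero coefficient are omitted throughout. The *initial data* of a path are its value and velocity at time zero in second order, and its value alone in first order. Stationary problems have none.

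The cost is

$$\chi=\int_0^T\theta(u)\,dt+\psi\big(u(T),\dot u(T)\big),$$

where $\theta$ and $\psi$ are real $C^1$ functions that include any output projector. In first order $\psi$ depends only on $u(T)$. In the stationary case $\chi=\psi(u)$.

Let $\tau$ be the time in the second experiment. A check denotes reversal, as in $\check u(\tau)=u(T-\tau)$. Put $q=\nabla\theta(\check u)$. The *adjoint field* $a$ is the solution of

$$M^T\ddot a+D^T\dot a+\check J^{\,T}a=-q, \tag{2}$$

$$M^Ta(0)=-\nabla_{\dot u}\psi,\qquad M^T\dot a(0)+D^Ta(0)=-\nabla_u\psi . \tag{3}$$

In the stationary case, $q=\nabla\psi(u)$ and (3) is dropped. By (3), the initial data of $a$ are known from the end of the forward run, without solving (2).

We use the following classical fact [7, Ch. V, Thm. 3.1].

> **Differentiable dependence.** Let $G(x,\tau,\epsilon)$ and its derivatives in $x$ and $\epsilon$ be continuous for $x$ in an open set, $\tau\in[0,T]$ and $\epsilon$ near $0$. Let $x_0(\epsilon)$ be $C^1$. Suppose that $\dot x=G(x,\tau,\epsilon)$, $x(0)=x_0(\epsilon)$ has a solution on $[0,T]$ for $\epsilon=0$. Then it has a unique solution on $[0,T]$ for every small $\epsilon$. This solution is $C^1$ in $(\tau,\epsilon)$, and its $\epsilon$-derivative is the unique solution of the formally differentiated initial-value problem.

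It applies to our equations after solving for the highest derivative.

## 3 What is computed physically, and why

The experimenter may choose the drive and the initial data, and may reverse the explicit time dependence. Accordingly, a *replay with drive $g$* is a solution of

$$M\ddot w+D\dot w+F(w,T-\tau)=g(\tau). \tag{4}$$

An *intertwiner of sign $\pm$* is a constant invertible operator $V$ with

$$VM^T=MV,\qquad VD^T=\pm DV,\qquad VJ(t)^T=J(t)V\quad\text{for all }t. \tag{5}$$

A *mirror* is a constant invertible operator $R$ with $R\Omega\subseteq\Omega$ and

$$RM=MR,\qquad RD=-DR,\qquad RF(x,t)=F(Rx,t)\quad\text{on }\Omega\times[0,T]. \tag{6}$$

The *response* of a family $w^\epsilon$, with $\epsilon$ real, is $\lim_{\epsilon\to0}(w^\epsilon-w^0)/\epsilon$.

> **Theorem 3.1 (Physical adjoints).** The device generates its adjoint field, up to a known invertible map, in each of the following cases.
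>
> - **Linear.** Let $F(x,t)=K(t)x$ on the whole space, and let $V$ be an intertwiner of sign $+$. The replay with drive $-Vq$ and the initial data of $Va$ equals $Va$.
> - **Nonlinear trajectories.** Let $R$ be a mirror and $V$ an intertwiner of sign $-$. For small $\epsilon$, the replay $w^\epsilon$ with drive $R(\check f-\epsilon Vq)$ and the initial data of $R(\check u+\epsilon Va)$ exists on $[0,T]$. It satisfies $w^0=R\check u$, and its response is $RVa$.
> - **Nonlinear stationary states.** Let $V$ be an intertwiner. For small $\epsilon$, the equation $F(u^\epsilon)=f-\epsilon Vq$ has a unique solution near $u$. Its response is $Va$.

All three cases start from the same line. Apply $V$ to (2) and use (5). The field $y=Va$ satisfies

$$M\ddot y\pm D\dot y+\check Jy=-Vq. \tag{7$\pm$}$$

### 3.1 Linear

Here $J=K$, so (7+) is the replay equation with drive $-Vq$. Its solution with given initial data is unique. ∎

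### 3.2 Nonlinear trajectories

Write (1) in reversed time and nudge it:

$$M\ddot z-D\dot z+F(z,T-\tau)=\check f-\epsilon Vq, \tag{8}$$

with the initial data of $\check u+\epsilon Va$. For $\epsilon=0$ the solution is $\check u$. Hence a solution $z^\epsilon$ exists on $[0,T]$ for small $\epsilon$. Its response solves (7−) with the initial data of $Va$, and therefore equals $Va$.

Now apply $R$ to (8). By (6), the result says that $Rz^\epsilon$ is a replay with the prescribed drive and initial data. Thus $w^\epsilon=Rz^\epsilon$, and its response is $RVa$. ∎

### 3.3 Nonlinear stationary states

Since $J$ is invertible, $F$ has a local $C^1$ inverse, and $u^\epsilon=F^{-1}(f-\epsilon Vq)$. The response is $-J^{-1}Vq$, which equals $Va$ by (7). ∎

**Physical adjoint algorithm.** Record the forward run and evaluate the loss derivatives. Perform the one further experiment specified in Theorem 3.1. In the nonlinear cases, subtract the recorded $R\check u$ or $u$ and divide by $\epsilon$. Undo $RV$ or $V$, and insert the result in the gradient formula (14).

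**Literature.** Sections 3.1 and 3.3 are essentially the arguments of [1], carried out once for all classes. Stationary linear intertwiners also appear in [8, 9].

For Hamiltonian systems it is known that the adjoint is a perturbed motion; see [5, 10]. The closest precedent for Sec. 3.2 is the "bouncing-back" argument of Pourcel et al. [11, Prop. 2]. It reverses a whole nudged trajectory of a reversible Lagrangian system, as part of a variational derivation. We use the same idea with general mirrors and intertwiners, and with no action or energy.

Dauphin and Pourcel [12, Thm. 2] give an echo criterion, with a converse, for first-order systems with an involutive mirror and a running loss. Their hypothesis concerns the Jacobian at the mirrored state. Reaching it from the hypotheses of [1] requires the differentiation of the mirror identity that we avoid.

## 4 Recovering the five theorems

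It remains to name $R$ and $V$ in each case.

### 4.1 Second- and first-order real-valued systems

On $\mathbb R^N$, equations (2)–(3) are the adjoint problem of [1, Eqs. (4)–(7)]. For $M=0$ and $D=I$ they are that of [1, Sec. 6].

> **Corollary 4.1 (Theorems 5.1 and 6.1 of [1]).** Let $M$, $D$ and every $J(t)$ be symmetric.
>
> - **Linear.** If $F(x,t)=K(t)x$, the replay with drive $-q$ and initial data (3) equals $a$.
> - **Nonlinear, undamped.** If $D=0$, the replay with drive $\check f-\epsilon q$ and the initial data of $\check u+\epsilon a$ has response $a$.
> - **Nonlinear, damped.** For general $D$, this experiment retraces $\check u$ at $\epsilon=0$ only if $D\dot u\equiv0$. If the hardware is changed by $D\mapsto-D$, the response equals $a$ only if $D\dot a\equiv0$. On unchanged hardware, adding the compensating drive $2D\dot{\check u}$ makes the response equal to $a$.

*Proof.* The first item is Theorem 3.1 with $V=I$. The second has $R=V=I$.

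For the third, substituting $\check u$ in (4) gives the drive $\check f+2D\dot{\check u}$, which equals $\check f$ only if $D\dot u\equiv0$. With $V=I$, the adjoint solves (7+). So does the response of the compensated replay, with the same initial data. The response of the changed hardware solves (7−). If $a$ solves both equations, subtracting them gives $D\dot a\equiv0$. ∎

For $M=0$ and $D=I$, the third item is the obstruction to the reversed-drive construction asserted in [1, Thm. 6.1 and Sec. 6.2]. A linearly exponentially stable steady state has invertible $J$, so it remains accessible by Sec. 3.3 with $V=I$.

### 4.2 Schrödinger-type systems and general intertwiners

Take $M=0$ and $D=i$ on $\mathbb C^N$. Write $Jh=Ah+B\bar h$, where $A=F_u$ and $B=F_{\bar u}$ are the Wirtinger Jacobians. Since $\operatorname{Re}(x^TB\bar h)=\operatorname{Re}(\bar x^T\bar Bh)$, we have

$$J^Tx=A^Tx+\bar B^T\bar x. \tag{9}$$

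A real function has differential $h\mapsto2\operatorname{Re}(\theta_u^Th)$, so $\nabla\theta=\theta_u$. With $q_T=\psi_u$, equations (2)–(3) become

$$i\dot a+A^Ta+\bar B^T\bar a=-q,\qquad a(0)=iq_T, \tag{10}$$

where $A$ and $B$ are evaluated at time $T-\tau$. This is the defining problem of the field called $\mathbf c$ in [1, Sec. 7].

> **Corollary 4.2 (Theorems 9.1 and 7.1 of [1]).** Let $S$ and $Q$ be constant invertible complex matrices.
>
> - **Linear.** Suppose $F(x,t)=K(t)x$ with $SK(t)^T=K(t)S$ for all $t$. The replay with drive $-Sq$ and initial value $iSq_T$ equals $Sa$.
> - **Nonlinear.** Suppose $x\mapsto Q\bar x$ maps $\Omega$ into itself, and $F(Q\bar x,t)=Q\overline{F(x,t)}$ there. Suppose that along the forward trajectory
> $$SA^T=\bar AS,\qquad S\bar B^T=\bar B\bar S. \tag{11}$$
> Then the replay with drive $Q\overline{f(T-\tau)}-\epsilon QSq$ and initial value $Q\overline{u(T)}+i\epsilon QSq_T$ equals $Q\overline{u(T-\tau)}$ at $\epsilon=0$ and has response $QSa$.

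*Proof.* In the linear case take $V=S$. In the nonlinear case take

$$Rx=Q\bar x,\qquad Vx=\overline{Sx}.$$

Both maps anticommute with $D=D^T=i$, and $RV=QS$. The hypothesis on $F$ makes $R$ a mirror. By (9) and (11),

$$VJ^Tx=\overline{SA^Tx+S\bar B^T\bar x}=A\,\overline{Sx}+B\,Sx=JVx. \tag{12}$$

So $V$ is an intertwiner of sign $-$, and Theorem 3.1 applies. ∎

This is Theorem 9.1 of [1]. Their Theorem 7.1 is the case $Q=S=I$.

**Literature.** The unconjugated pairing is the usual one in Lorentz reciprocity. It is used in [1, App. I.4] for layered photonic networks, while the trajectory proofs there use the Hermitian product.

### 4.3 Stationary problems

On $\mathbb C^N$, formula (9) turns (2) into $A^Ta+\bar B^T\bar a=-q$ with $q=\psi_u$. Thus $a$ is the field $\mathbf c$ of [1, Sec. 8], and $\bar a$ is the field called $\mathbf a$ there.

> **Corollary 4.3 (Theorem 8.1 of [1]).**
>
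> - **Linear.** If $F(x)=Kx$ with $K^T=K$, the drive $-q$ produces $a$.
> - **Nonlinear.** If $\bar A^T=A$ and $B^T=B$, the steady state with drive $f-\epsilon\bar q$ has response $\bar a$. If $A^T=A$ and $\bar B^T=B$, the steady state with drive $f-\epsilon q$ has response $a$.

*Proof.* The first nonlinear condition is (11) with $S=I$, so (12) allows $Vx=\bar x$. In the other two cases $J^T=J$ by (9), and we take $V=I$. ∎

**Remark: the nudged phase.** Two details of [1, Sec. 8.2] leave the calculation unchanged. First, the error signal may be evaluated at the nudged state. Along a continuous branch this alters the drive by $o(\epsilon)$. Since $F^{-1}$ is $C^1$, the response is the same.

Second, [1] assumes that $u$ is a linearly exponentially stable rest point of a relaxation. This serves to make the hardware settle at $u^\epsilon$. Indeed, let $\dot x=\Phi(x,f)$ be a $C^1$ relaxation whose rest points are the solutions of $F(x)=f$. Lyapunov's criterion for stable matrices gives an inner product and a $\gamma>0$ with $(h,\Phi_xh)\le-2\gamma|h|^2$ at $(u,f)$. The bound persists, with $\gamma$ in place of $2\gamma$, on a fixed ball about $u$ and for nearby drives. For small $\epsilon$, the nudged relaxation started at $u$ therefore converges to $u^\epsilon$.

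## 5 Conclusions

The five theorems of [1] follow from identity (7). With sign $+$, it is the equation of a linear device. Without time derivatives, it is the linear response of a steady state. With sign $-$, it is the linear response of the forward motion read backward, and a mirror turns that motion into an experiment. Reciprocity is needed only along the forward trajectory, and the mirror identity is never differentiated.

## Appendix A. The gradient formula

We check that the field defined by (2)–(3) gives the gradient, for real and complex systems alike. The calculation is the classical Lagrange identity; see [13] for this view of adjoints.

Let $M$, $D$, $F$, $f$ and the initial data be continuously differentiable in a real parameter $p$, with the type of the system fixed. By differentiable dependence, $h=\partial_pu$ satisfies

$$M\ddot h+D\dot h+Jh=\varphi,\qquad \varphi=f_p-M_p\ddot u-D_p\dot u-F_p. \tag{13}$$

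Put $b(t)=a(T-t)$ and

$$W=\langle b,M\dot h+Dh\rangle-\langle\dot b,Mh\rangle .$$

The product rule, (13) and (2) give

$$\dot W=\langle b,\varphi\rangle-\langle M^T\ddot b-D^T\dot b+J^Tb,\,h\rangle=\langle b,\varphi\rangle+\langle\nabla\theta(u),h\rangle .$$

By (3), $W(T)=-d\psi/dp$. Integrating over $[0,T]$ yields

$$\frac{d\chi}{dp}=-\int_0^T\langle a(T-t),\varphi(t)\rangle\,dt-\langle M^T\dot a(T)+D^Ta(T),\,h(0)\rangle-\langle M^Ta(T),\,\dot h(0)\rangle . \tag{14}$$

In the stationary case $Jh=\varphi$ and $J^Ta=-q$, so the formula is $d\chi/dp=\langle q,h\rangle=-\langle a,\varphi\rangle$. These are the overlap formulas of [1] for all four equation classes. ∎
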